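# Sharp Conditions and Optimal Tuning for Block Whittle Estimation of Locally Stationary Basis Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Whittle likelihood fits parametric locally stationary models quickly, but it requires a block length $N$ and a step size $S$, and existing theory covers only a narrow set of choices. For Gaussian locally stationary basis processes observed at $T$ times, we describe the estimator whenever $N\to\infty$, $N/T\to0$ and $S\le N$. If two explicit bias constants are nonzero, the estimator is efficient exactly when the shifted squared tapers add up asymptotically to a constant and $T^{1/4}\ll N\ll T^{3/4}$. Under long memory the lower limit becomes $T^{1/2}\log T$. A second order expansion of the mean squared error then gives the best block length, with its constant. It has order $T^{2/5}$ for short memory and $T^{2/3}(\log T)^{1/3}$ for long memory. With the cosine bell taper and short memory, the best step size is $N/3$.

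**Keywords**: Time varying processes; Long range dependence; Data taper; Block length; Efficiency; Mean squared error

## 1 Introduction

The dependence in many time series changes gradually, and locally stationary processes (Dahlhaus, 1997) are a standard model for such change. Ganguly and Craigmile (2021) parameterize them through transformed basis expansions, obtaining *locally stationary basis (LSB) processes*. Their main result (Theorems 3.1–3.3) states that the exact likelihood and block Whittle estimators are consistent, asymptotically normal and efficient. The second estimator is computed from tapered periodograms on blocks of length $N$ that start $S$ observations apart.

Their conditions on $N$ and $S$ come from Dahlhaus (1997) for short memory and Palma and Olea (2010) for long memory; Chan and Palma (2020) extend the latter work to non-Gaussian series. The two permitted ranges for $N$ are disjoint, and both require $S/N\to0$. Ganguly and Craigmile find that $N=T^{0.6}$ and $S=0.35N$ work well for an autoregression, although both choices violate the conditions. They leave the optimal choice of $N$ and $S$ as an open problem. The optimal segment length of Dahlhaus and Giraitis (1998), of order $T^{4/5}$, concerns a different task: estimating a curve at a single time.

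We replace these conditions by necessary and sufficient ones, and we solve the optimization problem. In the table, the last two columns assume that the bias constants of Section 3.2 are nonzero, and the last row refers to the cosine bell taper.

| | Earlier sufficient condition | Necessary and sufficient | Optimal |
|---|---|---|---|
| $N$, short memory | $T^{1/4}\ll N\ll T^{1/2}/\log T$ | $T^{1/4}\ll N\ll T^{3/4}$ | $N\asymp T^{2/5}$ |
| $N$, long memory | $T^{1/2}\log^2T\ll N\ll (T/\log T)^{2/3}$ | $T^{1/2}\log T\ll N\ll T^{3/4}$ | $N\asymp T^{2/3}(\log T)^{1/3}$ |
| $S$ | $S/N\to0$; also $S\ll T^{1/2}$ for long memory | all limit points of $S/N$ lie in $\{0,\frac13,\frac14,\dots\}$ | $S\sim N/3$ for short memory |

Several ingredients have precedents. The $N^{-2}$ order of the short memory bias, and the variance when $S=N$ or $S/N\to0$, appear in Dahlhaus (1997). Dahlhaus (2012) points out the poor fit at the ends of the series. The effect of overlap on variance goes back to Welch (1967), and windows that add to a constant are classical in signal processing (Allen and Rabiner, 1977). Hurvich and Beltrao (1993) studied the periodogram bias at low frequencies under long memory. Our trace estimates follow the tradition of Fox and Taqqu (1987) and Avram (1988).

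Section 2 specifies the processes. Section 3 contains the large sample theory and the choice of $N$ and $S$, and Section 4 discusses the scope of the results. Proofs are in the Supplementary Material that follows.

## 2 Locally stationary basis processes

We observe a real, mean zero Gaussian array
$$X_{t,T}=\int_{-\pi}^{\pi}e^{i\lambda t}A^0_{t,T}(\lambda)\,dZ(\lambda),\qquad \sup_{t,\lambda}\left|A^0_{t,T}(\lambda)-A(t/T,\lambda;\beta_0)\right|\le K/T,$$
for $t=1,\dots,T$, where $Z$ is complex Brownian motion with $E|dZ|^2=d\lambda$. In an LSB process, $A$ depends on rescaled time $u$ through curves whose transforms are linear combinations of basis functions, with coefficient vector $\beta$. The time varying spectral density is $f=|A|^2$.

Unless $\beta$ is shown, functions are evaluated at $\beta_0$. With $\nabla$ the gradient in $\beta$, put
$$\phi=\nabla\log f,\qquad \gamma(u)=\frac1{4\pi}\int_{-\pi}^{\pi}\phi\phi^\top d\lambda,\qquad \Gamma=\int_0^1\gamma(u)\,du .$$

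**(A1)** The parameter space $\mathcal B\subset\mathbb R^b$ is compact, and $\beta_0$ is an interior point. The matrix $\Gamma$ is positive definite. No other $\beta\in\mathcal B$ gives the same $f$ almost everywhere.

**(A2)** The transfer function is
$$A(u,\lambda;\beta)=(2\pi)^{-1/2}(1-e^{-i\lambda})^{-\delta(u;\beta)}a(u,\lambda;\beta),\qquad \bar\delta=\max_{u,\beta}|\delta(u;\beta)|<\tfrac12 .$$
The function $a$ is $2\pi$-periodic, has no zeros, and satisfies $a(u,-\lambda;\beta)=\overline{a(u,\lambda;\beta)}$. All mixed derivatives of $a$ and $\delta$, of order up to two in $u$, four in $\lambda$ and four in $\beta$, are continuous.

Condition (A2) holds for the LSB-AR, ARMA, Exp, FD and ARFIMA models of Ganguly and Craigmile (2021), with their link functions and any twice continuously differentiable basis, such as cubic splines. The memory curve may change sign.

We write **(SM)** when $\delta(u;\beta)=0$ for all $u$ and $\beta$, and **(LM)** when the true curve $\delta_0=\delta(\cdot\,;\beta_0)$ is not identically zero.

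## 3 Statistical inference

### 3.1 Block Whittle estimation

**(A3)** The taper $\tau$ is continuous on $\mathbb R$ and vanishes outside $[0,1]$. It is piecewise twice differentiable with bounded second derivative. Also $\tau(x)=\tau(1-x)$ and $\int\tau^2=1$.

**(A4)** $N\to\infty$, $N/T\to0$ and $1\le S\le N$.

There are $M=1+\lfloor (T-N)/S\rfloor$ blocks, and the last $R=T-N-(M-1)S$ observations are unused. For $j=1,\dots,M$ let
$$\tau_j(t)=\tau\Big(\frac{t-1-(j-1)S}{N}\Big),\qquad u_j=\frac{(j-1)S+N/2}{T},\qquad H=\sum_t\tau_j^2(t),$$
and $I_j(\lambda)=(2\pi H)^{-1}|\sum_t\tau_j(t)X_{t,T}e^{-i\lambda t}|^2$. The estimator $\widehat\beta_T$ is any measurable minimizer over $\mathcal B$ of
$$\mathcal L(\beta)=\frac1{4\pi M}\sum_{j=1}^M\int_{-\pi}^{\pi}\Big\{\log f(u_j,\lambda;\beta)+\frac{I_j(\lambda)}{f(u_j,\lambda;\beta)}\Big\}d\lambda .$$

### 3.2 Large sample theory

The variance depends on how evenly the blocks weight the observations. Define
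$$W_t=\frac SH\sum_{m\in\mathbb Z}\tau^2\Big(\frac{t+mS}N\Big),\qquad V_T=\frac1S\sum_{t=1}^SW_t^2=1+\frac1S\sum_{t=1}^S(W_t-1)^2 .$$
With $\Lambda(x)=\int\tau^2(y)\tau^2(y+x)\,dy$, let
$$V(\rho)=\rho\sum_{m\in\mathbb Z}\Lambda(m\rho),\qquad Q(\rho)=\frac\rho2\sum_{m\in\mathbb Z}(1-\rho-|m|\rho)\Lambda(m\rho),$$
both extended by continuity to $\rho=0$. Riemann sums give $V_T=V(S/N)+O(1/N)$.

The compact set $\mathcal P=\{\rho\in[0,1]:V(\rho)=1\}$ contains $0$. By Parseval's identity, for $\rho>0$,
$$V(\rho)=\sum_{l\in\mathbb Z}\Big|\int\tau^2(x)e^{2\pi ilx/\rho}dx\Big|^2. \tag{1}$$
Thus a positive $\rho$ belongs to $\mathcal P$ exactly when $\rho\sum_m\tau^2(x+m\rho)\equiv1$.

The bias comes from leakage across frequencies and from curvature in time. Let
$$\mathcal K(y)=\frac1{2\pi}\Big|\int\tau(x)e^{-ixy}dx\Big|^2,\qquad \kappa_i=\int|y|^i\mathcal K(y)\,dy,\qquad m_2=\int(x-\tfrac12)^2\tau^2(x)\,dx .$$
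With double integrals taken over $[0,1]\times[-\pi,\pi]$, set
$$\ell_N=\frac1{N^{2}},\qquad \nu_1=\frac{\kappa_2}{8\pi}\iint\phi\,\frac{\partial_\lambda^2f}{f}\qquad\text{if }\delta_0\equiv0,$$
$$\ell_N=\frac{\log N}N,\qquad \nu_1=\kappa_1\int_0^1\delta_0\tan(\pi\delta_0)\,\nabla\delta\,du\qquad\text{under (LM)}.$$
In both cases put
$$\nu_2=\frac{m_2}{8\pi}\iint\phi\,\frac{\partial_u^2f}{f},\qquad \nu_T=\ell_N\nu_1+\frac{N^2}{T^2}\nu_2 .$$

All the theorems assume (A1)–(A4). We write $\Delta=\widehat\beta_T-\beta_0$.

**Theorem 3.1** (Consistency). *For every $p\ge1$,*
$$(E|\Delta|^p)^{1/p}=O(T^{-1/2}+\ell_N+N^2/T^2).$$

**Theorem 3.2** (Asymptotic normality). *If $\sqrt T(\ell_N+N^2/T^2)$ is bounded, then*
$$\sqrt{T/V_T}\,(\Delta-\Gamma^{-1}\nu_T)\xrightarrow{d}\mathcal N(0,\Gamma^{-1}).$$
*If it tends to infinity, then $\Delta=\Gamma^{-1}\nu_T+o_P(\ell_N+N^2/T^2)$.*

**Theorem 3.3** (Efficiency). *We have $\sqrt T\Delta\xrightarrow{d}\mathcal N(0,\Gamma^{-1})$ if*

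1. *$\operatorname{dist}(S/N,\mathcal P)\to0$;*
2. *$N\ll T^{3/4}$; and*
3. *$N\gg T^{1/4}$ when $\delta_0\equiv0$, or $N\gg T^{1/2}\log T$ under (LM).*

*If $\nu_1\ne0$ and $\nu_2\neq0$, all three conditions are also necessary.*

The constants $\nu_1$ and $\nu_2$ are nonzero in standard models. Suppose the basis for the log scale curve contains a constant, so that $e^\top\phi\equiv1$ for some vector $e$.

- If $\delta_0\equiv0$, then $e^\top\nu_1$ is a positive multiple of $\iint(\partial_\lambda\log f)^2$. It vanishes only for locally white noise.
- If $\int\log f\,d\lambda$ is convex in $u$, as when the innovation variance is constant, then $e^\top\nu_2\ge (m_2/8\pi)\iint(\partial_u\log f)^2$. This bound vanishes only when $f$ is free of $u$.

Under (LM), a constant in the basis for $\delta$ gives $\nu_1\ne0$, because $d\tan\pi d>0$ for $0<|d|<1/2$. The autoregression in Illustration 5.1 of Ganguly and Craigmile (2021) is covered by the two bullet points, so the conditions are sharp for that model.

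### 3.3 Choosing the block length and step size

All efficient choices share one limit law, so we compare them at the next order.

**Theorem 3.4** (Mean squared error). *Under (SM) or (LM),*
$$T\,E\Delta\Delta^\top=V_T\Gamma^{-1}+\Gamma^{-1}\Big[\frac NTQ\Big(\frac SN\Big)\{\gamma(0)+\gamma(1)\}+\frac RTV_T\gamma(1)+T\nu_T\nu_T^\top\Big]\Gamma^{-1}+o(e_T),$$
*where $e_T=N/T+T\ell_N^2+N^4/T^3$.*

The terms in brackets arise from the low weight on the two ends of the series, from the unused observations, and from the bias.

Define the risk $\mathcal R(N,S)=T\,E(\Delta^\top\Gamma\Delta)$ and the norm $|x|_*^2=x^\top\Gamma^{-1}x$. Let
$$\vartheta=\operatorname{tr}\big[\Gamma^{-1}\{\gamma(0)+\gamma(1)\}\big],\qquad Q_*=\min_{\mathcal P}Q .$$
We show in Section S4 that $Q_*>0$.

**Theorem 3.5** (Optimal tuning). *Suppose $\nu_1\neq0$ and $\nu_2\ne0$. Let $(N,S)$ minimize $\mathcal R$ subject to $\log T\le N\le T/\log T$ and $1\le S\le N$.*

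*(a) Under (SM), if $\vartheta>0$, then every limit point of $S/N$ minimizes $Q$ over $\mathcal P$, and*
$$N\sim N_*=\Big(\frac{4|\nu_1|_*^2}{Q_*\vartheta}\Big)^{1/5}T^{2/5},\qquad \mathcal R-b\sim\frac{5Q_*\vartheta N_*}{4T}.$$

*(b) Under (LM), every limit point of $S/N$ lies in $\mathcal P$, and*
$$N\sim x_*T^{2/3}(\tfrac23\log T)^{1/3},\qquad \mathcal R-b=\big\{|\nu_1/x_*+x_*^2\nu_2|_*^2+o(1)\big\}T^{-1/3}(\tfrac23\log T)^{4/3}.$$
*Here $x_*^3$ is the positive root of $2|\nu_2|_*^2\,y^2+(\nu_1^\top\Gamma^{-1}\nu_2)\,y=|\nu_1|_*^2$.*

**Illustration 3.1** (Cosine bell). For this taper $\tau^2(x)=\frac83\sin^4\pi x$, and
$$\Big|\int\tau^2(x)e^{2\pi ixy}dx\Big|=\Big|\frac{4\sin\pi y}{\pi y(y^2-1)(y^2-4)}\Big| .$$
The right side vanishes only at integers with $|y|\ge3$, so (1) gives $\mathcal P=\{0,\frac13,\frac14,\dots\}$. We show in Section S4 that $Q$ is minimized over $\mathcal P$ only at $\frac13$, with
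$$Q_*=\frac{62}{243}+\frac{5\sqrt3}{144\pi}\approx0.2743 .$$
Thus $S=N/3$ uses the fewest blocks among the efficient ratios, and it also has the smallest risk under (SM).

Equation (1) gives $V(0.35)\approx1.0001$. By Theorem 3.2, the choice $N=T^{0.6}$, $S=0.35N$ yields a centered normal limit under short or long memory, with variance about 0.01% above the efficient value. This explains the performance reported by Ganguly and Craigmile (2021).

## 4 Discussion

Blocks can be much longer than $T^{1/2}$ because, in a correctly specified model, the limiting score is centered at every $u$. Giving little weight to the ends of the series therefore adds variance of relative order $N/T$, and contributes nothing to the leading bias.

Our results concern the block Whittle estimator only. Condition (A2) asks for more derivatives than the assumptions of Ganguly and Craigmile (2021), although their example models satisfy it. Condition (A3) excludes asymmetric tapers and tapers with jumps. When a memory curve is estimated but is identically zero, Theorems 3.1–3.3 apply and Theorems 3.4–3.5 do not. The constants in Theorem 3.5 can be evaluated at a pilot estimate, but we have not analyzed the risk when $N$ depends on the data.

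## Supplementary Material

### S1 Trace estimates

Throughout, $T$ is large, and $C$ is a constant that does not depend on $T$, $N$, $S$ or the block indices. Put
$$\eta=(\tfrac12-\bar\delta)/100,\qquad z=\ell_N+N^2/T^2+N^{1/2}/T,\qquad r=T^{-1/2}+z .$$
Then $Tz^2\asymp e_T$, $Tz^2\ge N^{1/2}z$, $r^2=o(z)$ and $r\to0$.

We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. For a frequency $\lambda$, $|\lambda|$ is the distance to $2\pi\mathbb Z$, and $\omega(\lambda)=|1-e^{-i\lambda}|\asymp|\lambda|$.

For a periodic function $w$, let $\hat w(n)=(2\pi)^{-1}\int we^{in\lambda}d\lambda$, and let $[w]$ be the matrix $(\hat w(s-t))_{s,t\in\mathbb Z}$. We say that $w$ has *order* $c$ if $|w|+|\lambda||\partial_\lambda w|\le C|\lambda|^c$ for $\lambda\neq0$.

A *window* is a sequence $h$, supported on at most $N$ consecutive integers, whose absolute second differences sum to at most $C/N$. We identify it with a diagonal matrix. Each $\tau_j$ is a window. Summation by parts shows that $\tilde h(\lambda)=\sum_t h_te^{-i\lambda t}$ satisfies
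$$|\tilde h(\lambda)|\le CN(1+N|\lambda|)^{-2}. \tag{2}$$

**Lemma S1.** *Let $h$ be a window. Let $v$ and $w$ have orders $c_1$ and $c_2$, where $|c_i|\le\bar\delta+20\eta$ and $|c_1+c_2|\le20\eta$. Then*
$$\big\|[v]h[w]-[vw]h\big\|_2\le CN^{-c_1-c_2},\qquad \big\|[v]h[w]\big\|_p\le CN^{1/p}\quad(p=2,6).$$

*Proof.* In the frequency domain the difference has kernel $(2\pi)^{-1}v(\lambda)\tilde h(\lambda-\mu)\{w(\mu)-w(\lambda)\}$. Let
$$J(\lambda)=\int|\tilde h(\lambda-\mu)|^2|w(\mu)-w(\lambda)|^2d\mu .$$
For $|\lambda|\le1/N$, (2) gives $J\le CN(N^{-2c_2}+|\lambda|^{2c_2})$.

For $|\lambda|>1/N$, the region $|\lambda-\mu|\le|\lambda|/2$ contributes at most $CN^{-1}|\lambda|^{2c_2-2}$, by the mean value theorem. Outside this region $|\tilde h(\lambda-\mu)|^2\le CN^{-2}(|\lambda|+|\mu|)^{-4}$, and the contribution is at most $CN^{-2}|\lambda|^{2c_2-3}\le CN^{-1}|\lambda|^{2c_2-2}$. Hence $\int|\lambda|^{2c_1}J\le CN^{-2(c_1+c_2)}$, which is the first bound.

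Let $P$ project onto the supporting interval of $h$. Jensen's inequality, applied to each eigenvalue of a Toeplitz matrix, gives
$$\|[vw]h\|_p^p\le C\operatorname{tr}\big(P[|vw|^2]P\big)^{p/2}\le CN\int|vw|^p\le CN .$$
Here we used $20\eta\le1/10$. Adding the first bound, which is at most $CN^{1/10}$, proves the second. ∎

**Lemma S2.** *Let $n\in\{2,4\}$ and $|d|\le\bar\delta$, and let $h_1,\dots,h_n$ be windows. Let $w_i$ have order $2d-\eta$ for odd $i$ and order $-2d-\eta$ for even $i$. Then*
$$\operatorname{tr}\big(h_1[w_1]\cdots h_n[w_n]\big)=\Big\{\sum_t\prod_ih_i(t)\Big\}\frac1{2\pi}\int\prod_iw_i+O(N^{1/2-\eta}).$$

*Proof.* With $d_i=(-1)^id$, the trace equals
$$\operatorname{tr}\prod_{i=1}^n\big([\omega^{d_i}]h_i[\omega^{-d_i}]\big)[v_i],$$
where $v_i=\omega^{2d_i}w_i$ has order $-\eta$. Replace the factors in parentheses by $h_i$, one at a time. Then, for $i=n,\dots,2$ in turn, replace $h_i[v_i\cdots v_n]$ by $[v_i\cdots v_n]h_i$. The result is $\operatorname{tr}(h_1[v_1\cdots v_n]h_2\cdots h_n)$, which is the stated main term.

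The error in each step is the trace of a product containing one difference $\Xi=[v]h[w]-[vw]h$, in which the orders of $v$ and $w$ sum to at least $-3\eta$. Insert $[\omega^{-4\eta}][\omega^{4\eta}]$ to the left of $\Xi$. Lemma S1 gives $\|[\omega^{4\eta}]\Xi\|_2\le CN^{-\eta}$.

Attach $[\omega^{-4\eta}]$ and each remaining $[v_i]$ to an adjacent one of the other $n-1$ windows. This produces $n-1$ factors covered by Lemma S1, since the orders within each factor sum to at least $-8\eta$. By Hölder's inequality, their product has $\|\cdot\|_2$ norm at most $CN^{1/2}$; use $p=2$ when $n=2$ and $p=6$ when $n=4$. The error is thus $O(N^{1/2-\eta})$. ∎

### S2 Moments of the block statistics

Let $\alpha_u=\sqrt{2\pi}A(u,\cdot)$ and $F_u=|\alpha_u|^2$. The data can be written as $X=(\Psi+\Psi_1)\varepsilon$, where $\varepsilon$ is standard Gaussian white noise on $\mathbb Z$. Row $t$ of $\Psi$ is row $t$ of $[\alpha_{t/T}]$, and each row of $\Psi_1$ has norm at most $C/T$.

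Call a real function $\psi_u(\lambda)$ *admissible* if it is even in $\lambda$ and if $\psi$, $\partial_u\psi$ and $\partial_u^2\psi$ are continuous for $\lambda\ne0$ and have order $-\eta/2$ uniformly in $u$. The entries of $f\nabla^l(1/f)$, $l\le3$, are admissible, since they are polynomials in $\log\omega$ with smooth coefficients. With $g_u=\psi_u/F_u$ and $g_j=g_{u_j}$, define
$$Y_j=\frac1{4\pi}\int\psi_{u_j}\frac{I_j}{f(u_j,\cdot)}=\frac1{2H}X^\top\tau_j[g_j]\tau_jX,\qquad Y(\psi)=\frac1M\sum_jY_j=\varepsilon^\top B\varepsilon ,$$
where $B$ is symmetric.

Lemmas S3 and S4 treat the case $\Psi_1=0$; we restore $\Psi_1$ in Proposition S6. Put $\Sigma=\Psi\Psi^\top$ and $K_j=[|g_j|^{1/2}]\tau_j\Psi$, so that
$$B=\frac1{2HM}\sum_jK_j^*[\operatorname{sgn}g_j]K_j . \tag{3}$$
Let $\delta_*=\max|\delta_0|$. Then $|g_j|\le C|\lambda|^{-2\delta_*-\eta}$, and a unit vector supported on $N$ points has Fourier transform bounded by $N^{1/2}$. Splitting the frequencies at $1/N$ gives
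$$\big\|[|g_j|^{1/2}]\tau_j\big\|^2\le CN^{2\delta_*+\eta}. \tag{4}$$

Call blocks $j$ and $k$ *near* if $|j-k|S\le2N$, and *distant* otherwise. Define
$$\bar u=\frac{u_j+u_k}2,\qquad p_{j-k}=H^{-2}\sum_t\tau_j^2(t)\tau_k^2(t),\qquad \mathcal K_N=\frac{|\tilde\tau_1|^2}{2\pi H},\qquad q_u=\frac{\mathcal K_N*F_u}{F_u}-1 .$$
The kernel $\mathcal K_N$ is an even probability density. Also $S\sum_mp_m=V_T$ and $Np_m=\Lambda(mS/N)+O(1/N)$, with $p_m=0$ for $|m|S\ge N$.

**Lemma S3.** *Uniformly over blocks and near pairs, $\|K_j\|_2\le CN^{1/2}$, $\|K_j\|\le CN^{1/6}$, and*
$$EY_j=\frac1{4\pi}\int\psi_{u_j}(1+q_{u_j})+\frac{m_2N^2}{8\pi T^2}\int\psi_{u_j}\frac{\partial_u^2f}f(u_j,\cdot)+o(z), \tag{5}$$
$$\operatorname{cov}(Y_j,Y_k)=\frac{p_{j-k}}{4\pi}\int\psi_{\bar u}^2+\frac1N\{o(N/T)+O(\zeta_N)\}. \tag{6}$$
*Here $\zeta_N=N^{-1/2-\eta}$. Under (SM) with $\psi=e^\top\phi$, we may take $\zeta_N=N^{-2}$.*

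*Proof.* Let $d=\delta_0(\bar u)$ and $x_t=t/T-\bar u$. For $|u-\bar u|\le2N/T$ and $i\le2$, the function $\partial_u^i\alpha_u$ has order $-d-\eta/2$, and $\partial_u^ig_u$ has order $2d-\eta$. Taylor's formula reads
$$\alpha_{t/T}=\alpha_{\bar u}+x_t\partial_u\alpha_{\bar u}+\int_{y>0}\big\{(x_t-y)_+\partial_u^2\alpha_{\bar u+y}+(-x_t-y)_+\partial_u^2\alpha_{\bar u-y}\big\}dy .$$
The sequences $(T/N)x_t\tau_j(t)$ and $(T/N)(\pm x_t-y)_+\tau_j(t)$ are windows. Therefore
$$\tau_j\Psi=\tau_j[\alpha_{\bar u}]+\int h_y[w_y]\,\sigma(dy), \tag{7}$$
where each $h_y$ is a window, each $w_y$ has order $-d-\eta/2$, and $\sigma$ has mass $O(N/T)$. The same holds for $\tau_k\Psi$. Since $|g_j|^{1/2}\le C\omega^{d-\eta/2}$, Lemma S1 gives the bounds on $K_j$.

*The mean.* Take $k=j$, and substitute (7) into $EY_j=(2H)^{-1}\operatorname{tr}([g_j]\tau_j\Sigma\tau_j)$. The term not involving $\sigma$ equals $(4\pi)^{-1}\int\psi_{u_j}(1+q_{u_j})$. Apply Lemma S2 to the other terms and recombine their main parts. They total
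$$\frac1{4\pi H}\sum_t\tau_j^2(t)\int g_j(F_{t/T}-F_{u_j})+O(N^{1/2-\eta}/T).$$
By the symmetry of $\tau$, we have $H^{-1}\sum\tau_j^2x_t=1/T$, while $H^{-1}\sum\tau_j^2x_t^2\sim m_2N^2/T^2$. A second order Taylor expansion of $u\mapsto\int g_jF_u$ gives (5).

*The covariance.* We have
$$\operatorname{cov}(Y_j,Y_k)=(2H^2)^{-1}\operatorname{tr}\big([g_j]\tau_j\Sigma\tau_k[g_k]\tau_k\Sigma\tau_j\big).$$
Substitute (7), and write each of $g_j$ and $g_k$ as $g_{\bar u}$ plus $N/T$ times a function of order $2d-\eta$. With $g=g_{\bar u}$ and $F=F_{\bar u}$, the leading trace is
$$\mathcal T=\operatorname{tr}\big(\tau_j[g]\tau_j[F]\tau_k[g]\tau_k[F]\big).$$
The other traces have total weight $O(N/T)$. Applying Lemma S2 to all of them, including $\mathcal T$, gives
$$\operatorname{cov}(Y_j,Y_k)=\frac1{4\pi H^2}\sum_t\tau_j^2(t)\tau_k^2(t)\int g_{u_j}g_{u_k}F_{t/T}^2+O\Big(\frac{N^{-1/2-\eta}}T+N^{-3/2-\eta}\Big).$$
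The last error term comes from $\mathcal T$ alone.

Expand the integral about $u_j=u_k=t/T=\bar u$. The linear terms in $u_j-\bar u$ and $u_k-\bar u$ cancel. The sequence $\tau_j^2\tau_k^2$ is symmetric about $T\bar u+1$, so the linear term in $x_t$ contributes $O(1/(NT))$. The quadratic terms contribute $O(N/T^2)$. This proves (6) with $\zeta_N=N^{-1/2-\eta}$.

Under (SM) with $\psi=e^\top\phi$, we have $|\hat g(n)|+|\hat F(n)|\le C(1+|n|)^{-4}$. Write
$$\mathcal T=\sum_{n\in\mathbb Z^3}\hat g(n_1)\hat g(n_1+n_2+n_3)\hat F(n_2)\hat F(n_3)\,\Phi(n),$$
$$\Phi(n)=\sum_t\tau_j(t)\tau_j(t+n_1)\tau_k(t+n_1+n_2)\tau_k(t-n_3).$$
Every second difference of $\Phi$ is $O(1/N)$, so $|\Phi(n)+\Phi(-n)-2\Phi(0)|\le C|n|^2/N$. The coefficients of $\Phi(n)$ are even in $n$, have a bounded absolute second moment, and sum to $(2\pi)^{-1}\int\psi_{\bar u}^2$. The error in $\mathcal T$ is therefore $O(1/N)$, which gives $\zeta_N=N^{-2}$. ∎

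**Lemma S4.** *Summing over distant pairs,*
$$(HM)^{-2}\sum\|K_jK_k^*\|_2^2=o(z^2).$$

*Proof.* If $\delta_0\equiv0$, then $|\Sigma_{st}|\le C|s-t|^{-4}$. By (4), each summand is $O(N^{2\eta-6})$, which suffices.

Under (LM), put $L=|j-k|S$ and $d_j=\delta_0(u_j)$. For $s$ in block $j$ and $t$ in block $k$, we have $|s-t|\asymp L$, and $\Sigma_{st}$ is the Fourier coefficient of $\alpha_{s/T}\overline{\alpha_{t/T}}$ at $s-t$.

Suppose that $|\partial_\lambda^lw|\le C|\lambda|^{c-l}$ for $l\le4$, where $-1<c<3$. Cutting off smoothly at $|\lambda|=1/|n|$ and integrating by parts four times gives $|\hat w(n)|\le C|n|^{-1-c}$. We apply this with $c=-d_j-d_k-\eta$, and with $c+1$ and $c+2$. The allowance $\eta$ absorbs logarithms and the variation of $\delta_0$ within a block.

Differencing $\Sigma_{st}$ in $s$ or $t$ either multiplies the function by $e^{\pm i\lambda}-1$ or produces $1/T$ times a $u$-derivative. Hence $i\le1$ differences in $s$ and $l\le1$ differences in $t$ give a quantity bounded by $CL^{d_j+d_k-1+\eta}N^{-i-l}$. By summation by parts,
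$$\Theta(\lambda,\mu)=\sum_{s,t}\tau_j(s)\tau_k(t)\Sigma_{st}e^{-i\lambda s+i\mu t}$$
satisfies
$$|\Theta(\lambda,\mu)|\le\frac{CN^2L^{d_j+d_k-1+\eta}}{(1+N|\lambda|)(1+N|\mu|)} .$$
Since $|g_j|\le C|\lambda|^{2d_j-\eta}$,
$$\|K_jK_k^*\|_2^2=\frac1{4\pi^2}\iint|g_j(\lambda)g_k(\mu)||\Theta|^2\le CT^{4\eta}(N/L)^{2-2d_j-2d_k}\le CT^{4\eta}(N/L)^{100\eta}.$$

As $100\eta\le1/2$ and $MS\sim T$, the quantity in the lemma is at most $CT^{4\eta}N^{-2}(N/T)^{100\eta}$. For $N\le T^{2/3}$ this is $O(T^{-29\eta}N^{-2})$. Its ratio to $N/T^2$ decreases in $N$, so for $N>T^{2/3}$ it is $O(T^{-29\eta}N/T^2)$. Both bounds are $o(z^2)$. ∎

**Lemma S5.** *For admissible $\psi$, $\int|\psi_uq_u|=O(N^\eta\ell_N)$ uniformly in $u$. Moreover,*
$$\frac1{4\pi M}\sum_j\int\phi(u_j,\cdot)\,q_{u_j}=\ell_N\nu_1+o(\ell_N).$$

*Proof.* Let $\delta_0\equiv0$. Convolution with $\mathcal K_N$ multiplies $\hat F_u(n)$ by
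$$1-(2H)^{-1}\sum_t\{\tau_1(t+n)-\tau_1(t)\}^2 .$$
The subtracted term is $O(n^2/N^2)$, and $N^2$ times it converges to $\kappa_2n^2/2$. Since $|\hat F_u(n)|\le C(1+|n|)^{-4}$, we obtain $N^2q_u\to\kappa_2\partial_\lambda^2f/(2f)$ uniformly. Both claims follow.

Under (LM), let $d=\delta_0(u)$. For $|x|\le\pi N$ we claim that
$$|q_u(x/N)|\le C|x|^{-2\bar\delta}\mathbf 1_{|x|\le1}+Cx^{-2}\mathbf 1_{|x|>1}. \tag{8}$$
For $|\lambda|\le1/N$, (2) gives $\mathcal K_N*F_u(\lambda)\le CN^{2d}$, which proves the bound there.

For $|\lambda|>1/N$, expand $F_u(\mu)$ to second order on $|\mu-\lambda|\le|\lambda|/2$. The linear term integrates to zero, and the remainder contributes $O((N|\lambda|)^{-2})$ to $q_u$. Elsewhere $\mathcal K_N(\lambda-\mu)\le CN^{-3}(|\lambda|+|\mu|)^{-4}$, which contributes $O((N|\lambda|)^{-3})$. This proves (8), and hence the first claim.

If $u'\to u$ as $N\to\infty$ and $x\ne0$, dominated convergence gives
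$$q_{u'}(x/N)\to q^{(d)}(x)=\int\mathcal K(y)\Big\{\Big|\frac x{x+y}\Big|^{2d}-1\Big\}dy .$$
Also $\phi(u',x/N)/\log N\to2\nabla\delta(u)$, and this ratio is bounded by $C(1+|\log|x||)$. By (8), uniformly in $u$,
$$\frac N{4\pi\log N}\int\phi(u,\cdot)\,q_u\to\frac{\nabla\delta(u)}{2\pi}\int q^{(d)}(x)\,dx .$$

It remains to evaluate the last integral. Let $J_n=\int_{-n}^n\{|x/(x+1)|^{2d}-1\}dx$, which is bounded in $n$. The substitution $y=x/(x+1)$ and Euler's integrals on the two half lines give
$$\lim_{n\to\infty} J_n=\mathrm{p.v.}\!\int_{\mathbb R}\frac{|y|^{2d}-1}{(1-y)^2}dy=\Big(\frac{2\pi d}{\sin2\pi d}-1\Big)+(1-2\pi d\cot2\pi d)=2\pi d\tan\pi d .$$
Therefore
$$\int_{-n}^nq^{(d)}=\int\mathcal K(y)|y|J_{n/|y|}\,dy\to2\pi\kappa_1d\tan\pi d .$$
Averaging over the $u_j$ proves the second claim. ∎

**Proposition S6.** *The following hold for general $\Psi_1$ and admissible $\psi$.*

*(a) $EY(\psi)-(4\pi M)^{-1}\sum_j\int\psi_{u_j}=O(z+N^\eta\ell_N)$. For $\psi=\phi$, this difference is $\nu_T+o(z)$.*

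*(b) $\|B\|=o(z)$ and $\|B\|_2=O(r)$. Consequently $Y(\psi)-EY(\psi)=O(r)$ in every $L^p$.*

*(c) $\operatorname{var}Y(\phi)=M^{-2}\sum_{j,k}p_{j-k}\gamma(\bar u)+o(z^2)+o(1/T)$. Under (SM) or (LM), the term $o(1/T)$ can be omitted.*

*Proof.* First let $\Psi_1=0$. Part (a) follows from (5) and Lemma S5.

By (3), $|\operatorname{cov}(Y_j,Y_k)|\le(2H^2)^{-1}\|K_jK_k^*\|_2^2$. Distant pairs therefore contribute $o(z^2)$ to the variance. There are $O(MN/S)$ near pairs. By (6) they contribute $O(1/T)$, and their errors total $o(N/T^2)+O(\zeta_N/T)$. Under (LM) we have $Tz^2\ge N^{-1/2}\log N$, and under (SM) we have $N^{-2}\le z$. In both cases $\zeta_N=o(Tz^2)$ for $\psi=e^\top\phi$. This proves (c), by polarization, and it shows that $2\|B\|_2^2=\operatorname{var}Y(\psi)=O(r^2)$.

By (3), $2HM\|B\|\le\|\sum_jK_j^*K_j\|$, which equals the norm of the block matrix $(K_jK_k^*)_{j,k}$. Bound its near part by row sums and its distant part by the $\|\cdot\|_2$ norm. Lemmas S3 and S4 give $\|B\|\le CN^{1/3}/T+o(z)=o(z)$.

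Restoring $\Psi_1$ changes each $K_j$ by a matrix whose $\|\cdot\|_2$ norm is at most $CN^{1/2+\delta_*+\eta}/T\le C$, by (4). By (3) and Lemma S3, the resulting change $B_1$ in $B$ satisfies
$$\|B_1\|_1\le CN^{\delta_*+\eta}/T=o(z),\qquad \|B_1\|_2\le CN^{\delta_*+\eta-1/3}/T .$$
The first bound preserves (a) and the norm bounds in (b). The variance changes by
$$O(r\|B_1\|_2)=o(z^2)+O(T^{-3/2}N^{\delta_*+\eta-1/3}).$$
Now $z^2\ge(N^{1/2}/T)^{3/2}\ell_N^{1/2}$. This lower bound equals $T^{-3/2}N^{-1/4}$ when $\delta_*=0$, and it is at least $T^{-3/2}N^{1/4}$ otherwise. The change is $o(z^2)$ in both cases.

Finally, the $L^p$ norm of a centered Gaussian quadratic form is at most a constant, depending on $p$, times its $L^2$ norm. This completes (b). ∎

### S3 Proofs of Theorems 3.1–3.4

Let $U=-\nabla\mathcal L(\beta_0)$, $G=\nabla^2\mathcal L(\beta_0)$ and $G_3=\nabla^3\mathcal L(\beta_0)$, and denote the expectations of the last two by $\bar G$ and $\bar G_3$. Every entry is a bounded constant plus $Y(\psi)$ for an admissible $\psi$. We have $U=Y(\phi)-(4\pi M)^{-1}\sum_j\int\phi(u_j,\cdot)$ and $f\nabla^2(1/f)=\phi\phi^\top-\nabla^2\log f$. Proposition S6 therefore gives
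$$EU=\nu_T+o(z),\qquad \bar G=\frac1M\sum_j\gamma(u_j)+O(z+N^\eta\ell_N)\to\Gamma . \tag{9}$$
It also shows that $U$, $G-\bar G$ and $G_3-\bar G_3$ are $O(r)$ in every $L^p$.

Let $\gamma_+=\gamma(0)+\gamma(1)$. For $|m|S<N$, the midpoint rule gives $\sum_{j-k=m}\gamma(\bar u)=(T/S)\Gamma_m$, where
$$\Gamma_m=\Gamma-\frac{N-S+|m|S}{2T}\gamma_+-\frac RT\gamma(1)+O(N^2/T^2). \tag{10}$$
In particular, Proposition S6(c) yields
$$T\operatorname{var}U=V_T\Gamma+o(1)+o(Tz^2). \tag{11}$$

**Proof of Theorem 3.1.** We use the truncation device of Hannan (1973). Write $f_\beta=f(\cdot\,;\beta)$, and fix $\beta_1\ne\beta_0$. By (A1),
$$\iint\{\log(f_{\beta_1}/f)+f/f_{\beta_1}-1\}\in(0,\infty].$$
By monotone convergence, the integral remains positive when the term $f/f_{\beta_1}$ is replaced by $\psi=\chi f/f_{\beta_1}$, for a suitable smooth even function $\chi(\lambda)$ that vanishes near $0$ and satisfies $0\le\chi<1$. This $\psi$ is admissible.

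For $\beta$ near $\beta_1$ we have $f/f_\beta\ge\psi$, and hence
$$\mathcal L(\beta)-\mathcal L(\beta_0)\ge\frac1{4\pi M}\sum_j\int\log\frac{f_\beta}f(u_j,\cdot)+Y(\psi-1).$$
The first term converges uniformly in $\beta$ to a continuous limit. By Proposition S6 and Markov's inequality, the right side is positive throughout a neighborhood of $\beta_1$, except on an event of probability $O(r^p)$ for every $p$. Compactness gives $P(|\Delta|>c)=O(r^p)$ for every $c>0$ and every $p$.

On a small ball around $\beta_0$, we have $f|\nabla^l(1/f_\beta)|\le C\omega^{-\eta/2}$ for $l=3,4$. On this ball,
$$|\nabla^3\mathcal L|+|\nabla^4\mathcal L|\le\Omega=C+CY(\omega^{-\eta/2}).$$
The variable $\Omega$ has bounded moments, and it is below a fixed constant except with probability $O(r^p)$. Likewise $G$ is close to $\Gamma$ except with probability $O(r^p)$.

Outside these exceptional events, and with $c$ small enough, the equation $0=\nabla\mathcal L(\widehat\beta_T)=-U+G\Delta+O(|\Delta|^2)$ implies $|\Delta|\le C|U|$. Since $\Delta$ is bounded, $\Delta=O(r)$ in every $L^p$. ∎

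One more Taylor term gives $U=G\Delta+\frac12G_3[\Delta,\Delta]+O(r^3)$ in every $L^p$. The exceptional events are negligible by Hölder's inequality. Solving for $\Delta$,
$$\Delta=\Delta_1+\Delta_2+O(r^3), \tag{12}$$
where
$$\Delta_1=\bar G^{-1}U,\qquad \Delta_2=-\bar G^{-1}\big\{(G-\bar G)\Delta_1+\tfrac12\bar G_3[\Delta_1,\Delta_1]\big\}.$$

**Proof of Theorem 3.2.** By (9) and (12),
$$\Delta=\Gamma^{-1}\{\nu_T+(U-EU)\}+o_P(r).$$
In the first case $z=O(T^{-1/2})$. For $e\neq0$, the variable $\sqrt{T/V_T}\,e^\top(U-EU)$ is a centered Gaussian quadratic form. Its variance tends to $e^\top\Gamma e$ by (11), and its operator norm tends to zero by Proposition S6(b). It is therefore asymptotically normal, by Lyapunov's theorem applied in an eigenbasis. The Cramér–Wold device completes this case.

In the second case $r\sim z\sim\ell_N+N^2/T^2$, and (11) gives $U-EU=o_P(z)$. ∎

**Proof of Theorem 3.3.** Condition 1 is equivalent to $V_T\to1$. Conditions 2 and 3 together are equivalent to $\sqrt T(\ell_N+N^2/T^2)\to0$. Sufficiency follows from Theorem 3.2.

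For necessity, pass to a subsequence along which $V_T$ converges and $\sqrt T(\ell_N+N^2/T^2)\to c\in[0,\infty]$. Considering $N\ge T^{0.6}$ and $N<T^{0.6}$ separately shows that $\min(\ell_N,N^2/T^2)=o(T^{-1/2})$.

If $c>0$, the two biases therefore cannot cancel, and $|\nu_T|\asymp\ell_N+N^2/T^2$. By Theorem 3.2, $\sqrt T\Delta$ then either is not tight or has a limit point with nonzero mean. Hence $c=0$, and Theorem 3.2 forces $V_T\to1$. ∎

**Proof of Theorem 3.4.** Each entry of $E\Delta_1\Delta_2^\top$ is a bounded linear combination of expectations of products of three entries of $U$ or $G-\bar G$. These entries have means $O(z)$ and covariances $O(r^2)$. The joint third cumulant of three such entries, with matrices $B$, $B'$ and $B''$, satisfies
$$|8\operatorname{tr}(BB'B'')|\le8\|B\|\,\|B'\|_2\|B''\|_2=O(zr^2).$$
Thus $E\Delta_1\Delta_2^\top=O(zr^2)$. Since $r^2=o(z)$, (9) and (12) give
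$$E\Delta\Delta^\top=\bar G^{-1}(\operatorname{var}U)\bar G^{-1}+\Gamma^{-1}\nu_T\nu_T^\top\Gamma^{-1}+o(z^2).$$

We have $z+N^\eta\ell_N=o(Tz^2)$. By (9), (10) and Proposition S6(c),
$$\bar G=\frac T{MS}\Gamma_0+o(Tz^2),\qquad T\operatorname{var}U=\Big(\frac T{MS}\Big)^2\sum_mSp_m\Gamma_m+o(Tz^2).$$
The factors $T/(MS)$ cancel. Using (10) again,
$$\begin{aligned}T\bar G^{-1}(\operatorname{var}U)\bar G^{-1}&=\sum_mSp_m\,\Gamma_0^{-1}\Gamma_m\Gamma_0^{-1}+o(Tz^2)\\&=V_T\Gamma^{-1}+\Gamma^{-1}\Big\{\sum_mSp_m\frac{N-S-|m|S}{2T}\gamma_++\frac RTV_T\gamma(1)\Big\}\Gamma^{-1}+o(Tz^2).\end{aligned}$$
The coefficient of $\gamma_+$ is $(N/T)\{Q(S/N)+O(1/N)\}$, which proves the theorem. ∎

### S4 Proofs of Theorem 3.5 and Illustration 3.1

**The constant $Q$.** Let $\rho\in\mathcal P$ be positive, and let $\zeta$ be uniform on $[0,\rho)$. Given $\zeta$, let $\xi$ and $\xi'$ be independent, each equal to $\zeta+m\rho$ with probability $\rho\tau^2(\zeta+m\rho)$. Both have marginal density $\tau^2$, and $P(\xi-\xi'=m\rho)=\rho\Lambda(m\rho)$. For $\rho=0$, take $\zeta=0$ and let $\xi,\xi'$ be independent with density $\tau^2$.

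In either case
$$Q(\rho)=\tfrac12(1-\rho-E|\xi-\xi'|)=E\{\min(\xi,\xi')-\zeta\}.$$
The last random variable is nonnegative. It is not almost surely zero, because $\tau$ is continuous and $\tau(0)=0$. Hence $Q>0$ on $\mathcal P$, and $Q_*>0$ by compactness. Also $E(\xi-\xi')^2=2E\operatorname{var}(\xi\mid\zeta)\le2m_2$, so
$$Q(\rho)\ge\tfrac12(1-\rho-\sqrt{2m_2}),\qquad\rho\in\mathcal P. \tag{13}$$

For the cosine bell, direct integration gives
$$m_2=\frac1{12}-\frac5{8\pi^2},\qquad \Lambda(\tfrac13)=\frac{19}{54}+\frac{5\sqrt3}{16\pi},\qquad \Lambda(\tfrac23)=\frac{19}{108}-\frac{5\sqrt3}{16\pi}.$$
Therefore
$$Q(\tfrac13)=\frac13-\frac19\big\{\Lambda(\tfrac13)+2\Lambda(\tfrac23)\big\}=\frac{62}{243}+\frac{5\sqrt3}{144\pi}<0.2743 .$$
Every other $\rho\in\mathcal P$ is at most $\frac14$, and (13) gives $Q(\rho)>0.2749$. This proves the claim in Illustration 3.1.

**Proof of Theorem 3.5.** Theorem 3.4 holds along every sequence satisfying (A4), including the sequence of minimizers. It gives
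$$\mathcal R-b=b(V_T-1)+\frac NTQ(S/N)\vartheta+\frac RTV_T\operatorname{tr}\{\Gamma^{-1}\gamma(1)\}+T|\nu_T|_*^2+o(e_T). \tag{14}$$

(a) Under (SM),
$$T|\nu_T|_*^2=TN^{-4}|\nu_1|_*^2+N^4T^{-3}|\nu_2|_*^2+O(1/T).$$
The function $N\mapsto Q_*\vartheta N/T+|\nu_1|_*^2T/N^4$ has its unique minimum at $N_*$, with value $5Q_*\vartheta N_*/(4T)$.

We first show that this value is attained asymptotically. Let $\rho_*$ minimize $Q$ over $\mathcal P$. If $\rho_*=0$, take $S=1$ and $N\sim N_*$, so that $V_T=1$ and $R=0$.

If $\rho_*>0$, take $N=\lfloor S/\rho_*\rfloor$ with $S\sim\rho_*N_*$. Since $\tau^2$ is Lipschitz, $W_t=1+O(1/N)$. Hence $V_T-1=O(N^{-2})=o(T^{-3/5})$. We must also arrange $R=o(N)$. The ratio $R/S$ is the fractional part of $T/S-1/\rho_*+O(1/S)$.

Van der Corput's inequality (Graham and Kolesnik, 1991, Theorem 2.2) states that if $|\varphi''|\asymp c$ on an interval of length $L$, then the sum of $e^{2\pi i\varphi(n)}$ over that interval is $O(Lc^{1/2}+c^{-1/2})$. Fix $\theta>0$ and an integer $l\ne0$, and apply this to $\varphi(S)=lT/S$ on $[\rho_*N_*,(1+\theta)\rho_*N_*]$. Here $c\asymp T^{-1/5}$, so the sum is $O(T^{3/10})=o(N_*)$.

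By Weyl's criterion, $T/S$ is asymptotically equidistributed modulo one over this range. Letting $\theta\to0$ slowly, we can choose $S\sim\rho_*N_*$ with $R/S\to0$. By (14), this choice attains the claimed value.

Now consider the minimizers. They satisfy $\mathcal R-b\le o(1)$, so (14) forces $V_T\to1$. Along a subsequence on which $S/N\to\rho$, we therefore have $\rho\in\mathcal P$ and $Q(\rho)\ge Q_*>0$. Each of the three parts of $e_T$ now has a positive coefficient in (14), and the remaining terms are nonnegative. Thus
$$\mathcal R-b\ge\{1+o(1)\}\big\{Q(\rho)\vartheta N/T+|\nu_1|_*^2T/N^4\big\}.$$
Comparison with the attained value gives $Q(\rho)=Q_*$, $N\sim N_*$ and the stated risk.

(b) Under (LM), $T\ell_N^2+N^4/T^3\ge2(N/T)\log N$. The two middle terms of (14) are therefore $o(e_T)$. Write
$$N=xT^{2/3}(\tfrac23\log T)^{1/3},\qquad e_*=T^{-1/3}(\tfrac23\log T)^{4/3}.$$
If $x\to0$ or $x\to\infty$, one bias dominates the other, and $(\mathcal R-b)/e_*\to\infty$. If $x$ stays in a compact subset of $(0,\infty)$, then
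$$\mathcal R-b=b(V_T-1)+\big\{|\nu_1/x+x^2\nu_2|_*^2+o(1)\big\}e_* .$$
The first term is nonnegative and vanishes for $S=1$. Differentiation shows that $|\nu_1/x+x^2\nu_2|_*^2$ has the unique minimizer $x_*$. Hence the minimizers satisfy $x\to x_*$ and $V_T\to1$, and they have the stated risk. ∎
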